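# A SINGLE SHORT CONVERGENCE PROOF FOR BOTH VARIANTS OF SPLIT FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Split federated learning (SFL) has a parallel variant, SFL-V1, and a sequential variant, SFL-V2. A recent compositional analysis proves nonconvex $O(1/\sqrt T)$ bounds for them by two separate arguments. We obtain both theorems by substitution into one inequality, whose proof adds four elementary estimates. The proof has no case distinction, no recursion for the client drift, and no stepsize restriction. Its key step is a pointwise inequality that replaces the usual bias–variance decomposition of the update, which is unavailable when the server is updated sequentially. The assumptions are unchanged, and both bounds are at least as strong as the originals.

## 1 INTRODUCTION

In federated learning, clients train local copies of a model and periodically average them (McMahan et al., 2017). In split learning, a server takes over the layers beyond a cut (Gupta and Raskar, 2018). SFL does both (Thapa et al., 2022). Its server holds either one model per client (SFL-V1) or one model that the clients update in turn (SFL-V2).

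The paper *Convergence of Split Federated Learning via a Masked Compositional Optimization Lens*, cited below as [MC], bounds the average squared gradient of each variant in terms of constants attached to the cut. Its main results are Theorem 4.6 for SFL-V1 and Theorem 4.7 for SFL-V2. We show that **these two theorems are special cases of one bound with one proof.**

**Technical challenges.** Neither existing argument covers the other theorem. The SFL-V2 argument produces a second moment in the term linear in the stepsize, whereas the SFL-V1 theorem requires a variance there. The SFL-V1 argument obtains this variance from
$$\mathbb E|\bar z|^2=\mathbb E|m|^2+\mathbb E|\bar z-m|^2,\tag{1}$$
where $\bar z$ averages the clients' stochastic gradients and $m$ averages their exact gradients at the same points. In SFL-V2, later clients see a server already moved by the noise of earlier clients. Thus $m$ can be correlated with $\bar z-m$, and Eq. 1 can fail.

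**Why does one proof suffice?** Orthogonality is unnecessary. For any vectors $u,w$ and any $r\ge0$,
$$r|u|^2\le r|u-w|^2+2r\langle u,w\rangle\le r|u-w|^2+r^2|u|^2+|w|^2.\tag{2}$$
We take $r$ to be the stepsize times the smoothness constant. The first term on the right then gives the variance. The second fits into the drift term, since the drift lasts only $p-1$ steps of a period of length $p$. The third cancels against a term that descent already provides.

Our contributions are the following.

- **One bound for both variants (Sec. 4.2).** We analyze a scheme in which an arbitrary set of coordinates is shared. SFL-V1 is the case where this set is empty.
- **Both theorems at full strength (Sec. 4.3–4.4).** We recover the explicit bounds of [MC]. For SFL-V1, the stepsize cap disappears and the drift coefficient shrinks by a factor of at least $504K$, where $K$ is the number of clients.

Sec. 2 compares earlier proofs, Sec. 3 sets up the problem, Sec. 4 states the results, and Sec. 5 concludes. The appendices contain the complete proofs.

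## 2 RELATED WORK

**Theory for local SGD.** We work within the perturbed-iterate method of Mania et al. (2017). Stich (2019) bounds client drift by second moments, using the fact that centering reduces a mean square. We use the same fact. Yu et al. (2019) give the shortest earlier argument we know that applies to SFL-V1. It combines a drift lemma, polarization, Eq. 1, and a stepsize cap. We keep the first two ingredients and replace the last two by Eq. 2.

**Theory for SFL.** Li and Lyu (2023) identify SFL-V1 with federated averaging. Dachille et al. (2024) also note that SFL-V2 becomes federated averaging when all layers are on the clients. These observations underlie Sec. 3.2. Han et al. (2024) prove separate bounds for the two variants under stepsize caps. Lin et al. (2024) and Zhao et al. (2026) analyze a server that averages its gradients before updating, which differs from the sequential server studied here. Liang et al. (2026) treat both variants with random client order and small stepsizes, without uniformly bounded gradients.

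The closest work is [MC]. Our recursion (5) and the decomposition behind Proposition 2 come from its Appendix F, and we prove them again here. What we add is the use of Eq. 2, the common bound it yields, and a shorter treatment of the composition.

**Table 1:** Ingredients used to obtain both theorems.

| Ingredient | [MC] | [MC], with Yu et al. for SFL-V1 | This paper |
|---|---|---|---|
| Descent arguments | 2 | 2 | 1 |
| Drift arguments | 2, one recursive | 2 | 1 |
| Expansions of the composite gradient | 5, 5, and 7 terms | 5 and 5 terms | one two-term inequality, used twice |
| Orthogonality (Eq. 1) | needed | needed | not needed |
| Stepsize cap for SFL-V1 | imposed | imposed | none |

## 3 FORMULATION

### 3.1 Masked Compositional Formulation

A mask $\omega\in\{0,1\}^n$ splits $x\in\mathbb R^n$ into a client block $x_c$ (where $\omega=1$) and a server block $x_s$. The objective is
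$$F=\frac1K\sum_{k=1}^K F^{(k)},\qquad F^{(k)}(x)=\mathbb E_{\xi,\zeta}\,f^{(k)}\big(g^{(k)}(x_c;\xi),x_s;\zeta\big).\tag{3}$$
The two components of a sample $(\xi,\zeta)$ may be dependent. Let $z^{(k)}(x)$ denote the gradient of the integrand. As in [MC], $F^*:=\inf F>-\infty$. We put $\Delta:=F(x_0)-F^*$.

We write $|\cdot|$ for the Euclidean norm and the induced operator norm. For a family of random vectors $v=(v^{(1)},\dots,v^{(K)})$, define
$$\bar v:=\frac1K\sum_k v^{(k)},\qquad \|v\|^2:=\frac1K\sum_k\mathbb E|v^{(k)}|^2 .$$
A single random vector is regarded as a constant family. Since $\|v\|^2=\|\bar v\|^2+\|v-\bar v\|^2$,
$$\|\bar v\|\le\|v\|,\qquad \|v-\bar v\|\le\|v\|.\tag{4}$$

### 3.2 Algorithmic Formulation of Both Variants

Fix a coordinate projection $P$, and let $Q=I-P$. Fix a stepsize $\eta>0$ and an integer period $p\ge1$. Client $k$ holds a private vector $c^{(k)}$, initially $Px_0$. There is one shared vector $s$, initially $Qx_0$. Iteration $t=0,1,\dots$ proceeds as follows.

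1. For $k=1,\dots,K$ in order, set $y_t^{(k)}=c^{(k)}+s$ and compute $z_t^{(k)}=z^{(k)}(y_t^{(k)})$ on a fresh sample. Then update
$$c^{(k)}\leftarrow c^{(k)}-\eta Pz_t^{(k)},\qquad s\leftarrow s-\eta Qz_t^{(k)}.$$
2. If $p$ divides $t+1$, replace every $c^{(k)}$ by $\bar c$.

Let $x_t$ be the value of $\bar c+s$ at the start of iteration $t$. The only property of a fresh sample that the main proof needs is its independence of the pair $(x_t,y_t^{(k)})$.

- **SFL-V1** is the case $P=I$. Nothing is shared, so the clients can run in parallel, and $x_t$ is the averaged model $\bar x_t$ of [MC].
- **SFL-V2** is the case $P=\operatorname{diag}(\omega)$. The vector $s$ is the server model, and $x_t$ is the global model $\hat x_t$ of [MC].

Averaging preserves $\bar c$. Summing the updates of one iteration therefore gives
$$x_{t+1}=x_t-\eta D\bar z_t,\qquad D:=P+KQ.\tag{5}$$
Let $d:=|D|$. Then $I\preceq D\preceq dI$ and $d\le K$, with $d=1$ when $Q=0$. The quantity to be bounded is
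$$\mathcal G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(x_t)|^2 .$$

## 4 CONVERGENCE ANALYSIS

### 4.1 Assumptions

The following are the assumptions of [MC], imposed on every client. We suppress the client index and the dependence of the constants on $\omega$. The gradient of $f$ is taken in its joint argument $u$, and $\operatorname{Var}X:=\mathbb E|X-\mathbb EX|^2$.

**Assumption 4.1 (Smoothness).** For every sample, $\nabla g(\cdot;\xi)$ is $L_g$-Lipschitz and $\nabla f(\cdot;\zeta)$ is $L_f$-Lipschitz.

**Assumption 4.2 (Bounded gradients).** We have $|\nabla g(x_c;\xi)|\le C_g$ everywhere, and $\mathbb E\sup_u|\nabla f(u;\zeta)|^2\le C_f^2$.

**Assumption 4.3 (Bounded variance).** For all fixed $u$ and $x_c$,
$$\operatorname{Var}\nabla f(u;\zeta)\le\sigma_f^2,\qquad \operatorname{Var}\nabla g(x_c;\xi)\le\sigma_g^2,\qquad \operatorname{Var}g(x_c;\xi)\le\delta_g^2 .$$

In [MC], the first variance bound has a supremum over $u$ inside the expectation. The weaker form above suffices. Define
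$$M:=\max\{1,C_g\},\qquad L:=C_fL_g+M^2L_f,\qquad \sigma:=M\sigma_f+ML_f\delta_g+C_f\sigma_g .$$

**Lemma 1 (The composition).** *Under Assumptions 4.1–4.2, each $F^{(k)}$ is $L$-smooth and $\mathbb Ez^{(k)}(x)=\nabla F^{(k)}(x)$. The second moments of $z^{(k)}(x)$, its client block, and its server block are at most $M^2C_f^2$, $C_g^2C_f^2$, and $C_f^2$, respectively. If Assumption 4.3 also holds, then $\operatorname{Var}z^{(k)}(x)\le\sigma^2$.*

Appendix B proves the lemma. It is the only place where the compositional structure is used.

### 4.2 Convergence for the Common Scheme

In this subsection we assume only that each $F^{(k)}$ is $L$-smooth, that its stochastic gradient is unbiased, and that for all $k$ and $x$,
$$\mathbb E|Pz^{(k)}(x)|^2\le G_P^2,\qquad \mathbb E|Qz^{(k)}(x)|^2\le G_Q^2,\qquad \operatorname{Var}\big(Pz^{(k)}(x)\big)\le\sigma_P^2.\tag{6}$$

**Proposition 2 (Bounding the drift).** *For every $t$,*
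$$\|y_t-x_t\|^2\le\eta^2\Big((p-1)^2G_P^2+\frac{K^2}{3}G_Q^2\Big).$$

**Theorem 3 (Convergence).** *For every $\eta>0$ and $T\ge1$,*
$$\boxed{\ \mathcal G_T\le\frac{2\Delta}{\eta T}+\eta L\big(\sigma_P^2+K^2G_Q^2\big)+d\,\eta^2L^2\Big(p^2G_P^2+\frac{K^2}{3}G_Q^2\Big).\ }\tag{7}$$
*In particular, $\eta=c/\sqrt T$ gives $\mathcal G_T=O(1/\sqrt T)$ for every fixed $c>0$.*

Appendices C and D prove these two statements.

### 4.3 Convergence for SFL-V1

Take $P=I$, so that $d=1$ and $G_Q=0$. By Lemma 1, we may substitute $G_P=MC_f$ and $\sigma_P=\sigma$ in Eq. 7.

**Corollary 4 (SFL-V1).** *Under Assumptions 4.1–4.3, for every $\eta>0$,*
$$\mathcal G_T\le\frac{2\Delta}{\eta T}+\eta L\sigma^2+\eta^2p^2L^2M^2C_f^2.\tag{8}$$

**Comparison with [MC, Theorem 4.6].** That theorem asserts, for $\eta$ below a threshold $\kappa$, that
$$\mathcal G_T\le\frac{2\Delta}{\eta T}+\eta L_F\sigma_F^2+\eta^2p^2L_F^2B,\tag{9}$$
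where
$$\begin{aligned}
L_F&=C_fL_g+L_f(C_g+1)^2,\\
\sigma_F^2&=5\big[(1+C_g^2)(\sigma_f^2+L_f^2\delta_g^2)+C_f^2\sigma_g^2\big],\\
B&=140(C_f^2+\sigma_f^2)(2K\sigma_g^2+\gamma_g^2)+28K\sigma_f^2H+42H\big(\gamma_f^2+10L_f^2\gamma_g^2+20KL_f^2\sigma_g^2\big).
\end{aligned}$$
Here $H=2(C_g^2+\sigma_g^2)+1$, $\gamma_g^2=K(12C_g^2+6\sigma_g^2)$, and $\gamma_f^2=K(12C_f^2+6\sigma_f^2)$.

Since $M^2\le1+C_g^2\le H$, we have $L\le L_F$ and
$$\sigma^2\le3\big(M^2\sigma_f^2+M^2L_f^2\delta_g^2+C_f^2\sigma_g^2\big)\le\tfrac35\sigma_F^2,\qquad B\ge42H\gamma_f^2\ge504K\,M^2C_f^2 .$$
Thus Eq. 8 implies Eq. 9 term by term.

### 4.4 Convergence for SFL-V2

Take $P=\operatorname{diag}(\omega)$ and use $d\le K$. A variance is at most the corresponding second moment, so Lemma 1 allows $\sigma_P=G_P=C_gC_f$ and $G_Q=C_f$ in Eq. 7.

**Corollary 5 (SFL-V2).** *Under Assumptions 4.1–4.2, for every $\eta>0$,*
$$\mathcal G_T\le\frac{2\Delta}{\eta T}+\eta LC_f^2\big(C_g^2+K^2\big)+\eta^2L^2C_f^2\Big(p^2KC_g^2+\frac{K^3}{3}\Big).\tag{10}$$

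**Comparison with [MC, Theorem 4.7].** That theorem is exactly Eq. 10 with $L_F\ge L$ in place of $L$. Its statements about the rate and the constant-stepsize residual follow by taking $\eta=c/\sqrt T$ and by letting $T\to\infty$, respectively.

## 5 DISCUSSION AND CONCLUSION

Both convergence theorems of [MC] follow from Eq. 7. A common proof is possible because Eq. 2 holds pointwise, so it is unaffected by the dependence that a sequential server creates.

**Independent clients.** Suppose all samples are mutually independent. Then the errors $z_t^{(k)}-\nabla F^{(k)}(y_t^{(k)})$ are martingale differences in $k$, hence orthogonal. Step 3 of Appendix D therefore holds with $\sigma_P^2/K$ in place of $\sigma_P^2$, and so does Eq. 7. For $P=I$, this is the bound in Theorem 1 of Yu et al. (2019), with drift constant $1$ instead of $4$ and no stepsize cap.

**Limitations.** Like [MC], we assume smoothness, bounded gradient moments, and full participation. The results are upper bounds, and we do not claim that their dependence on $K$ is optimal.

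## REFERENCES

[MC] Anonymous. Convergence of split federated learning via a masked compositional optimization lens. Submission to ICLR 2027.

J. Dachille, C. Huang, and X. Liu. The impact of cut layer selection in split federated learning. arXiv:2412.15536, 2024.

O. Gupta and R. Raskar. Distributed learning of deep neural network over multiple agents. *Journal of Network and Computer Applications*, 116:1–8, 2018.

P. Han, C. Huang, G. Tian, M. Tang, and X. Liu. Convergence analysis of split federated learning on heterogeneous data. *NeurIPS*, 2024.

Y. Li and X. Lyu. Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*, 2023.

Y. Liang, Y. Sun, P. Wang, X. Wang, L. Ding, X. Cao, and L. Shen. How cut layers and protocols shape the generalization of split learning. arXiv:2612.36372, 2026.

Z. Lin, G. Qu, W. Wei, X. Chen, and K. K. Leung. AdaptSFL: Adaptive split federated learning in resource-constrained edge networks. arXiv:2403.13101, 2024.

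H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

C. Thapa, P. C. Mahawaga Arachchige, S. Camtepe, and L. Sun. SplitFed: When federated learning meets split learning. *AAAI*, 2022.

H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. *AAAI*, 2019.

Z. Zhao, Y. Ma, T. Li, and X. Chen. Online model splitting and layer migration for split federated learning in wireless networks. arXiv:2612.27874, 2026.

## A ORGANIZATION OF THE APPENDIX

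Appendices B, C, and D prove Lemma 1, Proposition 2, and Theorem 3, in that order. None of them relies on a result from the references.

## B PROOF OF LEMMA 1

*Proof.* Fix a client and drop its index. The map $u(x):=(g(x_c;\xi),x_s)$ has Jacobian $J=\operatorname{diag}(\nabla g,I)$. Hence $|J|\le M$, the map $u$ is $M$-Lipschitz, and $J$ is $L_g$-Lipschitz. The chain rule and Assumption 4.2 give
$$z(x)=J^\top v,\qquad v:=\nabla f(u(x);\zeta),\qquad \mathbb E|v|^2\le C_f^2 .$$
The three moment bounds follow from the block form of $J$. The integrable bound $|z(x)|\le M\sup_u|\nabla f(u;\zeta)|$ permits differentiation under the expectation, which gives unbiasedness.

The two remaining claims follow from the product inequality
$$|J^\top v-J'^\top v'|\le M|v-v'|+|J-J'|\,|v'|,\tag{11}$$
which holds for any $J'$ and $v'$.

*Smoothness.* Let $J',v'$ be the values of $J,v$ at another point $x'$, with the same sample. The right side of Eq. 11 is at most $(M^2L_f+L_g|v'|)\,|x-x'|$. Its expectation is at most $L|x-x'|$.

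*Variance.* Put $u_0:=\mathbb Eu(x)$, and choose the deterministic values $J':=\mathbb EJ$ and $v':=\mathbb E\nabla f(u_0;\zeta)$. Then $|v'|\le C_f$, so the right side of Eq. 11 is at most
$$ML_f|u(x)-u_0|+M|\nabla f(u_0;\zeta)-v'|+C_f|J-\mathbb EJ| .$$
By Assumption 4.3 and the triangle inequality in $L^2$, its root mean square is at most $\sigma$. The mean minimizes mean-square distance, so $\operatorname{Var}z(x)\le\mathbb E|z(x)-J'^\top v'|^2\le\sigma^2$. ∎

## C PROOF OF PROPOSITION 2

*Proof.* Samples are fresh, so the bounds (6) also hold conditionally on the random query points. The private vectors agree at the start of iteration $t_0:=p\lfloor t/p\rfloor$. Therefore
$$y_t^{(k)}-x_t=-\eta\sum_{\tau=t_0}^{t-1}P\big(z_\tau^{(k)}-\bar z_\tau\big)-\eta\sum_{i<k}Qz_t^{(i)} .$$
The first sum has at most $p-1$ terms. Viewed as a family indexed by $k$, each term has norm $\|\cdot\|$ at most $G_P$, by Eq. 4. For fixed $k$, the second sum has root mean square at most $(k-1)G_Q$. The two sums lie in orthogonal subspaces, and $\frac1K\sum_k(k-1)^2\le K^2/3$. The claim follows. ∎

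## D PROOF OF THEOREM 3

*Proof.* By Eq. 6, the iterates are square integrable and $\nabla F$ is bounded, so all expectations below are finite. Fix $t$ and write
$$r:=\eta L,\qquad a:=\nabla F(x_t),\qquad m:=\frac1K\sum_k\nabla F^{(k)}(y_t^{(k)}).$$

**Step 1 (polarization).** Since $I\preceq D\preceq dI$,
$$\|a\|^2+\|m\|^2\le\mathbb E\langle a,Da\rangle+\mathbb E\langle m,Dm\rangle\le2\,\mathbb E\langle a,Dm\rangle+d\,\|a-m\|^2.\tag{12}$$

**Step 2 (descent).** Conditioning the $k$-th summand on $(x_t,y_t^{(k)})$ shows that $\mathbb E\langle a,D\bar z_t\rangle=\mathbb E\langle a,Dm\rangle$. Smoothness and Eq. 5 give
$$F(x_{t+1})\le F(x_t)-\eta\langle a,D\bar z_t\rangle+\frac{\eta^2L}{2}\big(|P\bar z_t|^2+K^2|Q\bar z_t|^2\big).$$
Take expectations and use $\|Q\bar z_t\|\le G_Q$, which follows from Eqs. 4 and 6. This yields
$$2\,\mathbb E\langle a,Dm\rangle\le\frac2\eta\,\mathbb E\big[F(x_t)-F(x_{t+1})\big]+r\|P\bar z_t\|^2+rK^2G_Q^2.\tag{13}$$

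**Step 3 (the pointwise inequality).** Eqs. 4 and 6 also give $\|P(\bar z_t-m)\|\le\sigma_P$ and $\|P\bar z_t\|\le G_P$. Applying Eq. 2 with $u=P\bar z_t$ and $w=Pm$, we obtain
$$r\|P\bar z_t\|^2\le r\sigma_P^2+r^2G_P^2+\|m\|^2.\tag{14}$$

**Step 4 (drift).** The vector $a-m$ is the average over $k$ of $\nabla F^{(k)}(x_t)-\nabla F^{(k)}(y_t^{(k)})$. By Eq. 4, smoothness, and Proposition 2,
$$d\,\|a-m\|^2\le dL^2\|y_t-x_t\|^2\le d\,r^2\Big((p-1)^2G_P^2+\frac{K^2}{3}G_Q^2\Big).\tag{15}$$

Add Eqs. 12–15. The term $\|m\|^2$ cancels, and $1+d(p-1)^2\le dp^2$. What remains is
$$\mathbb E|\nabla F(x_t)|^2\le\frac2\eta\,\mathbb E\big[F(x_t)-F(x_{t+1})\big]+r\big(\sigma_P^2+K^2G_Q^2\big)+d\,r^2\Big(p^2G_P^2+\frac{K^2}{3}G_Q^2\Big).$$
Averaging over $t=0,\dots,T-1$ and using $F(x_T)\ge F^*$ gives Eq. 7. ∎
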